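\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\G}{\bm{G}}
\newcommand{\U}{\bm{U}}
\newcommand{\V}{\bm{V}}
\newcommand{\dual}[1]{\|#1\|_{D^{-1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{A Square-Root Law for Gradient-Norm Preconditioning,\\ with Application to Low-Rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
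\maketitle

\begin{abstract}
Preconditioned Riemannian gradient descent for low-rank matrix recovery builds its preconditioner from the current gradient alone, as do sign descent and row-normalized descent. The standard bounds for such methods are linear in the condition number. We show that dividing the blocks of the gradient by their norms is by itself an acceleration mechanism. Suppose that unknown block weights $d_i$ would reduce the condition number of a least-squares problem to $\chi$, and let $K=\sum_i d_i/\min_i d_i$. With a step proportional to the residual norm, block-normalized descent converges from every starting point in $O(\chi\sqrt K\log(1/\tau))$ iterations, where $\tau$ is the relative accuracy. The classical bound is $O(\chi K\log(1/\tau))$. The iteration uses no momentum, history, randomness or schedule, and the problem need not be separable. The square root is optimal among memoryless first-order methods with bounded overshoot. We extend the result globally to nonconvex Polyak--\L{}ojasiewicz functions with Lipschitz Hessian, and locally to low-rank matrix recovery with a row and column weighted Riemannian gradient.
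\end{abstract}

\noindent\textbf{AMS subject classifications.} 15A83, 65F08, 65K05, 90C26, 90C60

\section{Introduction}

Let $\X\in\R^{n_1\times n_2}$ have rank $r$, and let $\A:\R^{n_1\times n_2}\to\R^m$ be linear. Low-rank matrix recovery asks for $\X$ given $\bm y=\A\X$. One approach is nuclear norm minimization \cite{RFP}. A cheaper one is to apply Riemannian gradient descent (RGD) to
\begin{equation}\label{eq:model}
\min_{\Z\in\mathcal M_r}\ \tfrac12\|\A\Z-\bm y\|_2^2,
\end{equation}
where $\mathcal M_r$ is the manifold of matrices of rank $r$ \cite{V,WCCL}. The theory of RGD now reaches nearly optimal sample sizes \cite{CLY}. It concerns operators that are well conditioned on the tangent space at $\X$. When this restricted condition number is large, the number of iterations grows in proportion to it.

Bian, Cai and Zhang \cite{BCZ} asked whether a better metric can make RGD faster. Starting from the Shampoo preconditioner \cite{GKS}, they discarded the past gradients and the off-diagonal entries. What remains weights each entry by the norms of its row and column in the current gradient. The resulting method, PRGD, was up to ten times faster than RGD in their experiments. Their theorem, however, keeps the metric within a factor $\sqrt2$ of a multiple of the canonical one and treats it as a perturbation. It does not show any gain.

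The same design is now common in machine learning. Sign descent divides each entry of the gradient by its modulus, and row-normalized methods \cite{RMNP} divide each row by its norm. Shampoo without past gradients is the update underlying Muon \cite{BN}. These are steepest descent methods in non-Euclidean norms, and the descent lemma gives them iteration bounds that are linear in the corresponding condition number \cite{KLOS,KNS,BPL}. See \cite{SLOR} for a recent study on quadratics. Better bounds are known when the dynamics split into scalar recursions \cite{KB,MHCC}. For coupled problems, the closest result we know is that of Das, Agarwal, Sanghavi and Dhillon \cite{DASD} on Adam without momentum, which does accumulate past gradients. For an $N\times N$ diagonally dominant Hessian with condition number $\kappa$, they obtain the effective condition number $O(\min\{N\sqrt{N\kappa},\kappa\})$.

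There is a reason to doubt that a single gradient can help. A large row of the gradient may indicate large curvature, which calls for a short step, or a large error, which calls for a long one. This leads to the following question.
\begin{center}
\emph{How much ill-conditioning can a preconditioner remove if it has no memory?}
\end{center}
The answer is a square root. Split the variable into $N$ blocks, and suppose that weights $d_1,\dots,d_N$ would reduce the condition number to $\chi$. The method is not given these weights. Put $\Delta=d_{\max}/d_{\min}$ and $K=\sum_id_i/d_{\min}$. Up to the factor $\log(1/\tau)$, the classical iteration bounds are $\chi\Delta$ for gradient descent and $\chi K$ for block-normalized descent. Our contributions are as follows.

\begin{itemize}
\item \emph{Square-root law.} On least-squares problems, block-normalized descent needs only $O(\chi\sqrt K\log(1/\tau))$ iterations (Theorem~\ref{thm:main}). The step can be proportional to the residual norm, or it can decay geometrically. No separability or diagonal dominance is assumed. For bounded $\chi$, the bound for sign descent is at most of order $\sqrt{N\kappa}$, a factor $N$ below the first term in the bound of \cite{DASD}. Damping removes the dependence on $N$ when only a few blocks are stiff. For nonconvex functions with Lipschitz Hessian that satisfy a Polyak--\L{}ojasiewicz inequality, the same bound holds globally with an additive term proportional to $K^{3/4}$.
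\item \emph{Recovery guarantee.} A variant of PRGD, with weights given by the row and column norms of the projected gradient, obeys the same law near the solution of \eqref{eq:model} (Theorem~\ref{thm:recovery}). Its rate has no explicit dependence on the condition number of $\X$.
\item \emph{Lower bounds.} No memoryless first-order method with bounded overshoot improves on the square root, and without the function value such a method gains nothing (Theorem~\ref{thm:lower}). The gain is also lost under exact line search, and it is lost if the off-diagonal part of Shampoo is restored (Proposition~\ref{prop:fail}).
\end{itemize}

We do not claim an advantage over methods with memory. Conjugate gradients need $O(\sqrt{\chi\Delta}\log(1/\tau))$ iterations, and diagonal weights can be learned \cite{KPSH} or sometimes read off from the data. Our results determine what normalization achieves on its own. The mechanism differs from acceleration by Chebyshev, silver or random step sizes \cite{Y,AP1,AP2}, since one fixed deterministic map is iterated.

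The proof lets the stiff blocks oscillate. That oscillations can act as a preconditioner is argued heuristically for RMSProp in \cite{CDTKL}. Oscillations of normalized gradient descent are analyzed in \cite{ALP}, and large non-monotone steps are known to accelerate logistic regression \cite{WMB}. Our main tool is an energy function that subtracts a norm of the gradient from the residual norm. It is akin to the energies that force symmetric threshold networks into cycles of period at most two \cite{GO,MW}. Steps based on the optimal value and geometrically decaying steps come from subgradient methods \cite{P,Gof}.

Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:guarantee} states and proves the upper bounds, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

We use the following notation. The space $\HH=\HH_1\times\dots\times\HH_N$ is a product of Euclidean spaces, and $x^i$ is the $i$-th block of $x\in\HH$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a linear map. Given weights $d_i>0$, the operator $D$ multiplies block $i$ by $d_i$, and
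\[
\|x\|_D^2=\sum_i d_i\|x^i\|^2,\qquad \dual{g}^2=\sum_i \|g^i\|^2/d_i .
\]
The sorted weights are $d_{(1)}\ge\dots\ge d_{(N)}=d_{\min}$, and $d_{(j)}=0$ for $j>N$. We write $\T_{\Y}$ for the tangent space of $\mathcal M_r$ at $\Y$, and $\mathcal H_r$ for a best rank-$r$ approximation. We set $0/0=0$.

\section{Algorithms}\label{sec:alg}

We recall RGD and PRGD, and then define the methods that we analyze.

\subsection{Riemannian Gradient Descent and Its Preconditioned Version}

Let $\G_t=\A^*(\A\X_t-\bm y)$. RGD moves from $\X_t$ against the orthogonal projection of $\G_t$ onto $\T_{\X_t}$, and returns to the manifold by $\mathcal H_r$. PRGD \cite{BCZ} first divides the $(i,j)$ entry of $\G_t$ by
\begin{equation}\label{eq:bcz}
\big(\epsilon_t+\|\G_t(i,:)\|^2\big)^{1/4}\big(\epsilon_t+\|\G_t(:,j)\|^2\big)^{1/4},
\end{equation}
and projects in the inner product that has these numbers as entrywise weights.

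\subsection{Normalized Riemannian Gradient Descent}

Our method differs from PRGD in two ways. Row and column weights act separately on the two components of a tangent vector, and the step is proportional to the residual norm.

\subsubsection{Construction of the weights}

Fix an integer $k\ge1$. For $g\in\HH$, define weights $w_i(g)$ and a direction $z(g)$ by
\begin{equation}\label{eq:z}
w_i(g)=\max\{\|g^i\|,\epsilon(g)\},\qquad z(g)^i=g^i/w_i(g).
\end{equation}
Here the damping $\epsilon(g)$ is the smallest nonnegative number for which $\|z(g)\|^2\le 2k$. By continuity, $\|z(g)\|^2=2k$ whenever $\epsilon(g)>0$. \emph{Block-normalized descent} for a function $f:\HH\to\R$ is the iteration
\begin{equation}\label{eq:bnd}
x_{t+1}=x_t-\alpha_t\,z(\nabla f(x_t)).
\end{equation}
For $k=N$ there is no damping. Then \eqref{eq:bnd} is sign descent if the blocks are scalars, and row-normalized descent if they are the rows of a matrix.

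A simple case suggests the right step size. Let $f(u,v)=\frac12(\Delta u^2+v^2)$ and $\rho=\sqrt{2f}$. Under sign descent with step $\alpha$, the stiff coordinate $u$ oscillates and holds an energy of order $\Delta\alpha^2$. Meanwhile $v$ lowers $f$ by about $\alpha\rho$ per step. The descent lemma charges for the oscillation at every step, and so requires $\alpha\lesssim\rho/\Delta$. But the oscillation has to be paid for only once, so $\alpha\asymp\rho/\sqrt\Delta$ is affordable. The difficulty is to justify this when the blocks are coupled, because the oscillating blocks then disturb the directions taken by all the others.

\subsubsection{Descent under the weighted metric}

Let $\U_t,\V_t$ be orthonormal bases of the column and row spaces of $\X_t$. The tangent space $\T_{\X_t}$ is the range of
\[
\J_t(\bm P,\bm Q)=\bm P\V_t^T+\U_t\bm Q^T,\qquad \bm P\in\R^{n_1\times r},\quad \bm Q\in\R^{n_2\times r}.
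\]
We take the $N=n_1+n_2$ rows of $\bm P$ and $\bm Q$ as blocks. Any positive weights $d_i$ define a metric on this tangent space by
\begin{equation}\label{eq:metric}
\|\Z\|_d=\min\big\{\|(\bm P,\bm Q)\|_D:\ \J_t(\bm P,\bm Q)=\Z\big\}.
\end{equation}
The Riemannian gradient in this metric is $\J_tD^{-1}\J_t^*\G_t$. We use the weights $w_i(g_t)$ of $g_t=\J_t^*\G_t=(\G_t\V_t,\G_t^T\U_t)$, for which it equals $\J_tz(g_t)$.

\begin{algorithm}[Normalized Riemannian gradient descent, NRGD]\label{alg}
Given $\X_0\in\mathcal M_r$, an integer $k\ge1$ and $\eta>0$, repeat the following for $t=0,1,\dots$
\begin{enumerate}
\item Compute $\rho_t=\|\A\X_t-\bm y\|$, the gradient $\G_t$, and $g_t=(\G_t\V_t,\G_t^T\U_t)$.
\item Form $\bm L_t=\diag\big(w_i(g_t)\big)_{i\le n_1}$ and $\bm R_t=\diag\big(w_{n_1+j}(g_t)\big)_{j\le n_2}$.
\item Set $\X_{t+1}=\mathcal H_r\Big(\X_t-\eta\rho_t\big(\bm L_t^{-1}\G_t\V_t\V_t^T+\U_t\U_t^T\G_t\bm R_t^{-1}\big)\Big)$.
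\end{enumerate}
\end{algorithm}

The iterates do not depend on the choice of $\U_t$ and $\V_t$, since a change of basis preserves the norm of every block of $g_t$.

\subsubsection{Computation in NRGD}

RGD already forms $\G_t\V_t$ and $\G_t^T\U_t$. The block norms cost $O(Nr)$ further operations, and $\epsilon(g_t)$ is found by sorting them. The argument of $\mathcal H_r$ lies in $\T_{\X_t}$, so it is truncated by two thin QR factorizations and one SVD of order $2r$, as in \cite{WCCL}. Only the iterate is carried from one step to the next.

\section{Convergence and Recovery Guarantees}\label{sec:guarantee}

Our assumption says that the objective is well conditioned after a block scaling.

\begin{definition}\label{def:reg}
Let $\chi\ge1$ and $M\ge0$. Let $f:\HH\to\R$ be twice differentiable with finite infimum $f_*$, and put $\rho(x)=\sqrt{2(f(x)-f_*)}$. We call $f$ \emph{$(D,\chi,M)$-regular} if, for all $x,x',v\in\HH$,
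\begin{align}
\dual{\nabla f(x)}&\ge\rho(x),\label{eq:A1}\\
\dual{\nabla f(x)-\nabla f(x')}&\le\chi\|x-x'\|_D,\label{eq:A2}\\
\big|\ip{(\nabla^2f(x)-\nabla^2f(x'))v}{v}\big|&\le M\|x-x'\|_D\|v\|_D^2.\label{eq:A3}
\end{align}
\end{definition}

Condition \eqref{eq:A1} is the Polyak--\L{}ojasiewicz inequality, which does not require convexity. Both \eqref{eq:A1} and \eqref{eq:A2} hold if $D\preceq\nabla^2f\preceq\chi D$. A least-squares objective $\frac12\|Ax-y\|^2$ is $(D,\chi,0)$-regular if the nonzero singular values of $AD^{-1/2}$ lie in $[1,\sqrt\chi]$. If the system is consistent, then $\rho$ is the residual norm.

Fix any number $S$, and define $K$, as follows:
\begin{equation}\label{eq:SK}
S\ge\sum_{j\le2k}d_{(j)},\qquad K=\frac{S}{d_{\min}}\Big(1+\frac{16\chi\, d_{(k+1)}}{k\,d_{\min}}\Big).
\end{equation}
Note that $K\ge1$. For $k=N$ and the smallest $S$, this is the quantity $K=\sum_id_i/d_{\min}$ of the introduction.

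\begin{theorem}[Square-root law]\label{thm:main}
Let $f$ be $(D,\chi,M)$-regular. Run \eqref{eq:bnd} from any $x_0$, and write $\rho_t=\rho(x_t)$.
\begin{enumerate}
\item[(i)] If $M=0$ and $\alpha_t=\rho_t/(4\chi\sqrt S)$, then
\[
\rho_t\le\frac87\Big(1-\frac1{32\chi\sqrt K}\Big)^t\rho_0 .
\]
\item[(ii)] In the setting of (i), suppose that $k=N$ and that $f$ has a unique minimizer $x_*$. Then $\rho_t\le49\chi\sqrt S\,R_t/t$ for $t\ge1$, where $R_t=\max_{s\le t}\max_i\|x_s^i-x_*^i\|$.
\item[(iii)] If $M=0$ and $\alpha_t=\alpha_0(1-\gamma)^t$, where $\alpha_0>0$, $\alpha_0\ge\rho_0/(4\chi\sqrt S)$ and $0\le\gamma\le1/(100\chi\sqrt K)$, then $\rho_t\le6\chi\sqrt S\,\alpha_0(1-\gamma)^t$.
\item[(iv)] If $M>0$ and $\alpha_t=S^{-1/2}\min\{\rho_t/(4\chi),\,(\rho_t/M)^{1/2}K^{-1/4}\}$, then for $0<\tau<1$ we have $\rho_t\le\tau\rho_0$ whenever
\[
t\ \ge\ 192\,\chi\sqrt K\,\big\lceil\log_2(2/\tau)\big\rceil+164\sqrt{M\rho_0}\;K^{3/4}.
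\]
\end{enumerate}
\end{theorem}

Part (ii) gives $f(x_t)-f_*=O(\chi^2SR_t^2/t^2)$, where the descent lemma gives a rate of order $\chi SR_t^2/t$. Part (iii) does not require knowledge of $f_*$. Two examples with bounded $\chi$ show the size of the gain in (i). For Zipf weights $d_i=N/i$ and $k=N$, the condition number is of order $N$, while $\sqrt K$ is of order $\sqrt{N\log N}$. If $k$ weights equal $\Delta\ge1$ and the others equal $1$, then $\sqrt K=O(\sqrt{k\Delta})$, whatever the number of blocks.

The next result treats weights that act on every entry from both sides, as in \eqref{eq:bcz}. Replacing the geometric mean of the row and column norms by their harmonic mean gives, up to a factor $2$, the direction
\begin{equation}\label{eq:harm}
\Z(\G)_{ij}=\frac{G_{ij}}{\|\G(i,:)\|}+\frac{G_{ij}}{\|\G(:,j)\|}.
\end{equation}

\begin{theorem}[Two-sided weights]\label{thm:two}
Let $\HH=\R^{n_1\times n_2}$, with the entries as blocks. Let $f$ be $(D,\chi,M)$-regular with $d_{ij}=p_iq_j$, normalized so that $\max_ip_i=\max_jq_j=1$. Put $\Delta=1/d_{\min}$. Then parts (i), (iii) and (iv) of Theorem~\ref{thm:main} hold for the direction \eqref{eq:harm}, with
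\[
S=2\Big(\sum_ip_i+\sum_jq_j\Big),\qquad K=4\chi S\Delta^{3/2}.
\]
\end{theorem}

For least squares with bounded $\chi$, this replaces $\Delta$ by $\sqrt S\,\Delta^{3/4}$ in the iteration count. On the manifold, NRGD normalizes the two components separately and obtains the full square root.

\begin{theorem}[Recovery guarantee of NRGD]\label{thm:recovery}
There is an absolute constant $c>0$ with the following property. Let $\X$ have rank $r$ and smallest nonzero singular value $\sigma$, and let $\bm y=\A\X$. Suppose that for some positive weights $d_1,\dots,d_{n_1+n_2}$, the metric \eqref{eq:metric} at $\X$ satisfies
\begin{equation}\label{eq:wrip}
\|\Z\|_d^2\le\|\A\Z\|^2\le\chi\|\Z\|_d^2\qquad\text{for all }\Z\in\T_{\X}.
\end{equation}
Let $S$ and $K$ be as in \eqref{eq:SK}, and let $\eta=1/(4\chi\sqrt S)$. If $\|\X_0-\X\|_F\le c\,\sigma d_{\min}/(\|\A\|^2\sqrt K)$, then the iterates of Algorithm~\ref{alg} satisfy
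\[
\frac{\sqrt{d_{\min}}}2\,\|\X_t-\X\|_F\ \le\ \rho_t\ \le\ \frac43\Big(1-\frac1{64\chi\sqrt K}\Big)^t\rho_0 .
\]
\end{theorem}

Condition \eqref{eq:wrip} can be checked from the row and column metrics considered in \cite{BCZ}.

\begin{proposition}\label{prop:compare}
Let $\X=\U\bm\Sigma\V^T$ be a compact SVD. Suppose that positive diagonal matrices $\bm\Lambda,\bm\Gamma$ and a number $C_l>0$ satisfy
\[
C_l\|\bm\Lambda^{1/2}\Z\bm\Gamma^{1/2}\|_F^2\le\|\A\Z\|^2\le C_u\|\bm\Lambda^{1/2}\Z\bm\Gamma^{1/2}\|_F^2\qquad\text{for all }\Z\in\T_{\X}.
\]
Let $\beta$ be the larger of the condition numbers of the $r\times r$ matrices $\U^T\bm\Lambda\U$ and $\V^T\bm\Gamma\V$. Then \eqref{eq:wrip} holds with
\[
d_i=C_l\Lambda_{ii}\lambda_{\min}(\V^T\bm\Gamma\V),\qquad d_{n_1+j}=C_l\Gamma_{jj}\lambda_{\min}(\U^T\bm\Lambda\U),\qquad \chi=2\beta C_u/C_l .
\]
\end{proposition}

For example, let $\A\Z=\A_0(\bm\Lambda^{1/2}\Z)$, where $\A_0$ has restricted isometry constant at most $1/3$ on matrices of rank at most $2r$. Let $k<n_1$ diagonal entries of $\bm\Lambda$ equal $\Delta\ge2$, and let the others equal $1$. Suppose that the corresponding $k$ rows of $\U$ have total squared norm at most $1/\Delta$. Then $\beta\le2$, and we may take $\chi=8$ and $K=O(k\Delta)$. So NRGD locally needs $O(\sqrt{k\Delta}\log(1/\tau))$ iterations, independently of $n_1$, $n_2$ and $r$. The restricted condition number in the canonical metric, which governs RGD, is at least $\Delta/2$. To see this, compare the tangent vectors $\bm e_i\bm v^T$ for rows $i$ of both kinds, where $\bm v$ is a column of $\V$.

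We collect the supporting lemmas in Section~\ref{sec:lemmas} and then prove the four results in order.

\subsection{Supporting Lemmas}\label{sec:lemmas}

For $g,g'\in\HH$, define
\[
\psi(g)=\ip{g}{z(g)},\qquad B(g,g')=\ip{g'}{z(g')+z(g)} .
\]
Then
\begin{equation}\label{eq:identity}
\ip{g+g'}{z(g)}=\psi(g)-\psi(g')+B(g,g').
\end{equation}
The blocks of $z(g)$ have norm at most $1$, and $\|z(g)\|^2\le2k$. Hence
\begin{equation}\label{eq:zS}
\|z(g)\|_D\le\sqrt S,\qquad 0\le\psi(g)\le\sqrt S\,\dual g .
\end{equation}

We will apply \eqref{eq:identity} to consecutive gradients. For a quadratic, its left side is proportional to the decrease of $f$, and the first two terms on the right telescope. The first lemma shows that the remaining term is never negative, however long the step.

\begin{lemma}\label{lem:B}
For all $g,g'\in\HH$, with $z=z(g)$, $z'=z(g')$ and $w_i'=w_i(g')$,
\[
B(g,g')\ge\frac12\sum_iw_i'\,\|z'^i+z^i\|^2 .
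\]
\end{lemma}

\begin{proof}
Since $g'^i=w_i'z'^i$, we have
\[
B(g,g')=\frac12\sum_iw_i'\|z'^i+z^i\|^2+\frac12\sum_iw_i'\big(\|z'^i\|^2-\|z^i\|^2\big).
\]
With $\epsilon'=\epsilon(g')$, the last sum equals
\[
\sum_i(w_i'-\epsilon')\big(\|z'^i\|^2-\|z^i\|^2\big)+\epsilon'\big(\|z'\|^2-\|z\|^2\big).
\]
If $w_i'>\epsilon'$, then $\|z'^i\|=1\ge\|z^i\|$. If $\epsilon'>0$, then $\|z'\|^2=2k\ge\|z\|^2$. So every term is nonnegative.
\end{proof}

The next lemma is the key estimate. A block that reverses its direction is bounded by its own increment. This is a statement about each block separately, so it survives any block scaling. That is how the unknown weights enter the analysis.

\begin{lemma}\label{lem:key}
Let $I=\{i:\ g'^i\ne0,\ \ip{g^i}{g'^i}\ge0\}$. Then
\begin{equation}\label{eq:split}
B(g,g')\ge\frac12\sum_{i\in I}\frac{\|g'^i\|^2}{w_i(g')},\qquad \|g'^i\|\le\|g'^i-g^i\|\quad\text{for } i\notin I .
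\end{equation}
Suppose in addition that, for some $\rho>0$,
\begin{equation}\label{eq:hyp}
\dual g\ge0.9\rho,\qquad \dual{g'-g}\le0.3\rho,\qquad \dual{g'}\le2\sqrt\chi\,\rho .
\end{equation}
Then
\begin{equation}\label{eq:key}
B(g,g')\ge\frac\rho4\sqrt{S/K}.
\end{equation}
\end{lemma}

\begin{proof}
For $i\in I$, the blocks $z^i$ and $z'^i$ have a nonnegative inner product, so $\|z'^i+z^i\|\ge\|z'^i\|$. Lemma~\ref{lem:B} then gives the first part of \eqref{eq:split}. For $i\notin I$, either $g'^i=0$ or $\ip{g^i}{g'^i}<0$, and this gives the second part.

Under \eqref{eq:hyp} we have $\dual{g'}\ge0.6\rho$. Therefore
\begin{equation}\label{eq:mass}
\sum_{i\in I}\frac{\|g'^i\|^2}{d_i}\ge\dual{g'}^2-\dual{g'-g}^2\ge0.27\rho^2\ge\frac{\rho^2}4 .
\end{equation}
Put $h=(\sum_{i\in I}\|g'^i\|^2)^{1/2}$, so that $h\ge\sqrt{d_{\min}}\,\rho/2$. Put $\epsilon'=\epsilon(g')$. For $i\in I$ we have $w_i(g')\le\max\{h,\epsilon'\}$.

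It remains to bound $\epsilon'$ when it is positive. Separating the $k$ blocks with the largest $d_i$ from the others gives
\[
2k=\|z'\|^2\le k+\frac{d_{(k+1)}\dual{g'}^2}{\epsilon'^2},
\qquad\text{so}\qquad
\epsilon'^2\le\frac{4\chi d_{(k+1)}\rho^2}{k}\le\frac{16\chi d_{(k+1)}}{k\,d_{\min}}\,h^2 .
\]
In all cases, then, $\max\{h,\epsilon'\}\le h\sqrt{Kd_{\min}/S}$. By \eqref{eq:split},
\[
B(g,g')\ge\frac{h^2}{2\max\{h,\epsilon'\}}\ge\frac h2\sqrt{\frac S{Kd_{\min}}}\ge\frac\rho4\sqrt{S/K}.\qedhere
\]
\end{proof}

We now apply this estimate to one step of \eqref{eq:bnd}.

\begin{lemma}\label{lem:step}
Let $f$ be $(D,\chi,M)$-regular, and let $a>0$. Put $g=\nabla f(x)$, $x'=x-aS^{-1/2}z(g)$, $g'=\nabla f(x')$, $\rho=\rho(x)$ and $\rho'=\rho(x')$. Then
\begin{equation}\label{eq:basic}
\dual g\le\sqrt\chi\,\rho,\qquad |\rho'-\rho|\le\sqrt\chi\,a,
\end{equation}
and
\begin{equation}\label{eq:step}
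\frac{\rho'^2-\rho^2}{2a}\le\frac{\psi(g')-\psi(g)-B(g,g')}{2\sqrt S}+\frac{Ma^2}{12}.
\end{equation}
If $a\le\rho/(4\chi)$, then $\dual{g'-g}\le\rho/4$ and $B(g,g')/(2\sqrt S)\ge\rho/(8\sqrt K)$.
\end{lemma}

\begin{proof}
By \eqref{eq:A2}, $f(x+v)\le f(x)+\ip gv+\frac\chi2\|v\|_D^2$ for all $v$. Minimizing the right side over $v$ gives the first part of \eqref{eq:basic}. Substituting that bound gives $\rho(x+v)\le\rho(x)+\sqrt\chi\|v\|_D$ for all $x$ and $v$. Since $\|x'-x\|_D\le a$ by \eqref{eq:zS}, the second part follows.

Let $v=x'-x$. By \eqref{eq:A3}, the function $s\mapsto\ip{\nabla f(x+sv)}v$ has a derivative with Lipschitz constant at most $Ma^3$. The error bound for the trapezoidal rule on $[0,1]$ gives
\[
f(x')-f(x)\le\frac12\ip{g+g'}v+\frac{Ma^3}{12}.
\]
Dividing by $a$ and using \eqref{eq:identity} yields \eqref{eq:step}.

If $a\le\rho/(4\chi)$, then $\dual{g'-g}\le\chi a\le\rho/4$. Together with \eqref{eq:A1} and \eqref{eq:basic}, this verifies \eqref{eq:hyp}. The last claim is then \eqref{eq:key}.
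\end{proof}

Finally, we need three standard facts about $\mathcal M_r$; compare \cite{V,WCCL}. Let $\X=\U\bm\Sigma\V^T$ and $\sigma$ be as above, and let $\J(\bm P,\bm Q)=\bm P\V^T+\U\bm Q^T$.

\begin{lemma}\label{lem:geom}
Let $\Y\in\mathcal M_r$, and suppose that $e=\|\Y-\X\|_F\le\sigma/2$.
\begin{enumerate}
\item[(a)] The Frobenius distance from $\Y-\X$ to $\T_{\X}$ is at most $e^2/\sigma$.
\item[(b)] Orthonormal bases of the column and row spaces of $\Y$ can be chosen so that the corresponding map $\J_{\Y}$ satisfies $\|\J_{\Y}-\J\|\le2e/\sigma$.
\item[(c)] If $\Z\in\T_{\Y}$ and $\|\Z\|_F\le\sigma/4$, then $\mathcal H_r(\Y+\Z)\in\mathcal M_r$ and $\|\mathcal H_r(\Y+\Z)-\Y-\Z\|_F\le2\|\Z\|_F^2/\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In orthonormal bases extending $\U$ and $\V$, write $\Y=\left[\begin{smallmatrix}\bm\Sigma+\bm E_1&\bm E_2\\\bm E_3&\bm E_4\end{smallmatrix}\right]$. The upper left block has smallest singular value at least $\sigma/2$. Since $\Y$ has rank $r$, we have $\bm E_4=\bm E_3(\bm\Sigma+\bm E_1)^{-1}\bm E_2$. The distance in question is $\|\bm E_4\|_F\le2\|\bm E_2\|_F\|\bm E_3\|_F/\sigma\le e^2/\sigma$.

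(b) Let $\U_{\Y}$ be an orthonormal basis of the column space of $\Y$. We have
\[
(\bm I-\U_{\Y}\U_{\Y}^T)\U=(\bm I-\U_{\Y}\U_{\Y}^T)(\X-\Y)\V\bm\Sigma^{-1},
\]
so the largest principal angle $\theta$ between the two column spaces satisfies $\sin\theta\le e/\sigma$. Choose $\U_{\Y}$ so that $\U_{\Y}^T\U$ is symmetric positive semidefinite. Then $\|\U_{\Y}-\U\|^2=2(1-\cos\theta)\le2e^2/\sigma^2$. The same argument applies to the row spaces. Now use $\|\bm P\|_F+\|\bm Q\|_F\le\sqrt2\,\|(\bm P,\bm Q)\|$.

(c) Write $\Y+\Z$ in block form with respect to the singular vectors of $\Y$. The lower right block is zero, and the upper left block has smallest singular value at least $\sigma/4$. So $\Y+\Z$ has rank at least $r$. Filling in the lower right block by the formula in (a) gives a matrix of rank $r$ within distance $2\|\Z\|_F^2/\sigma$ of $\Y+\Z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

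\begin{proof}
Write $g_t=\nabla f(x_t)$, $\psi_t=\psi(g_t)$, $B_t=B(g_t,g_{t+1})$ and $a_t=\alpha_t\sqrt S$. If $\rho_t=0$, then $g_t=0$ and the iteration has stopped at a minimizer. So we need only consider steps with $\rho_t>0$.

\emph{The energy function.} In parts (i), (ii) and (iv), we have $a_t=a(\rho_t)$, where
\[
\frac s{a(s)}=\max\big\{4\chi,\ \sqrt{Ms}\,K^{1/4}\big\}.
\]
Both $a(s)$ and $s/a(s)$ are nondecreasing. Define
\[
\Theta(u)=\int_0^u\frac{s}{a(s)}\,ds,\qquad E_t=\Theta(\rho_t)-\frac{\psi_t}{2\sqrt S}.
\]
By \eqref{eq:zS} and \eqref{eq:basic}, $0\le\psi_t/(2\sqrt S)\le\chi\rho_t/2\le\Theta(\rho_t)/8$. Hence
\begin{equation}\label{eq:equiv}
\tfrac78\Theta(\rho_t)\le E_t\le\Theta(\rho_t).
\end{equation}
Because $a$ is nondecreasing, $\Theta(\rho_{t+1})-\Theta(\rho_t)\le(\rho_{t+1}^2-\rho_t^2)/(2a_t)$, whichever of $\rho_t$ and $\rho_{t+1}$ is larger. Lemma~\ref{lem:step} therefore gives
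\begin{equation}\label{eq:decay}
E_{t+1}\le E_t-\frac{B_t}{2\sqrt S}+\frac{Ma_t^2}{12}\le E_t-\frac{\rho_t}{8\sqrt K}+\frac{Ma_t^2}{12}.
\end{equation}

\emph{Part (i).} Here $M=0$ and $\Theta(u)=4\chi u$, so $\rho_t\ge E_t/(4\chi)$. By \eqref{eq:decay},
\[
E_{t+1}\le\Big(1-\frac1{32\chi\sqrt K}\Big)E_t ,
\]
and \eqref{eq:equiv} gives the claim.

\emph{Part (ii).} The function $f$ is quadratic with positive definite Hessian, and \eqref{eq:A1} implies $\nabla^2f\succeq D$. Thus $\rho_s^2=\ip{g_s}{x_s-x_*}$ and $\|x_s-x_*\|_D\le\rho_s$. Let $s<t$, and apply \eqref{eq:split} to $g_s$ and $g_{s+1}$. As there is no damping, $\sum_{i\in I}\|g_{s+1}^i\|\le2B_s$. Splitting the inner product into the blocks in $I$ and the others, we obtain
\[
\rho_{s+1}^2\le2B_sR_t+\dual{g_{s+1}-g_s}\,\rho_{s+1}\le2B_sR_t+\tfrac14\rho_s\rho_{s+1}.
\]
By \eqref{eq:basic}, $\rho_{s+1}\ge\frac34\rho_s$. Hence $B_s\ge3\rho_s^2/(16R_t)$. Now \eqref{eq:decay} gives $E_{s+1}\le E_s-\lambda E_s^2$ with $\lambda=3/(512\chi^2\sqrt SR_t)$. It follows that $1/E_{s+1}\ge1/E_s+\lambda$, so $E_t\le1/(\lambda t)$. The claim follows from $E_t\ge\frac72\chi\rho_t$.

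\emph{Part (iii).} Here $a_{t+1}=(1-\gamma)a_t$ and $\gamma\le1/100$. Put
\[
u_t=\frac{\rho_t}{a_t},\qquad \widehat E_t=\frac{u_t^2}2-\frac{\psi_t}{2\sqrt S\,a_t}.
\]
By \eqref{eq:zS}, \eqref{eq:basic} and $\sqrt\chi\le\chi$,
\[
\tfrac12(u_t^2-\chi u_t)\le\widehat E_t\le\tfrac12u_t^2,\qquad u_{t+1}\le\frac{u_t+\chi}{1-\gamma}.
\]
We prove by induction that $\widehat E_t\le15\chi^2$. This implies $u_t\le6\chi$, which is the claim. It holds at $t=0$ because $u_0\le4\chi$.

If $u_t<4\chi$, then $u_{t+1}\le5.1\chi$, and so $\widehat E_{t+1}\le15\chi^2$. If $4\chi\le u_t\le6\chi$, the last part of Lemma~\ref{lem:step} applies. Dividing \eqref{eq:step} by $a_t$ gives
\[
(1-\gamma)\Big(\widehat E_{t+1}-\frac\gamma2u_{t+1}^2\Big)=\frac{\rho_{t+1}^2}{2a_t^2}-\frac{\psi_{t+1}}{2\sqrt S\,a_t}\le\widehat E_t-\frac{u_t}{8\sqrt K}\le15\chi^2-\frac\chi{2\sqrt K}.
\]
We have $(1-\gamma)u_{t+1}^2/2\le25\chi^2$ and $\chi/(2\sqrt K)\ge50\gamma\chi^2$. Hence $(1-\gamma)\widehat E_{t+1}\le15\chi^2-25\gamma\chi^2\le15\chi^2(1-\gamma)$, which completes the induction.

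\emph{Part (iv).} Since $Ma_t^2\le\rho_t/\sqrt K$, inequality \eqref{eq:decay} gives $E_{t+1}\le E_t-\rho_t/(24\sqrt K)$. By \eqref{eq:equiv}, $\Theta(\rho_t)\le\frac87\Theta(\rho_s)$ for $t\ge s$. As $\Theta(u)/u$ is nondecreasing, this implies $\rho_t\le\frac87\rho_s$.

Suppose that $\rho_s\le u$ and that $\rho_s,\dots,\rho_{s+n-1}$ all exceed $u/2$. Then $0\le E_{s+n}\le\Theta(u)-nu/(48\sqrt K)$, so
\[
n\le48\sqrt K\,\frac{\Theta(u)}u\le192\chi\sqrt K+48\sqrt{Mu}\,K^{3/4}.
\]
Sum this over $u=2^{-j}\rho_0$ for $0\le j<\lceil\log_2(2/\tau)\rceil$, and use $48/(1-2^{-1/2})<164$. Within the stated number of steps, some iterate has $\rho_s\le\tau\rho_0/2$. All later iterates then have $\rho_t\le\tau\rho_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}
Define $\psi$ and $B$ as before, with $\Z(\cdot)$ in place of $z(\cdot)$. The proofs of parts (i), (iii) and (iv) use only \eqref{eq:identity}, \eqref{eq:zS}, and the implication from \eqref{eq:hyp} to \eqref{eq:key}. Identity \eqref{eq:identity} holds by definition.

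The two terms in \eqref{eq:harm} have $D$-norms at most $(\sum_ip_i)^{1/2}$ and $(\sum_jq_j)^{1/2}$. Also, $\psi(\G)$ is the sum of all row and column norms of $\G$. This gives \eqref{eq:zS}.

Now assume \eqref{eq:hyp} for $\G$ and $\G'$. Let $I$ be the set of entries with $G'_{ij}\ne0$ and $G_{ij}G'_{ij}\ge0$. Apply Lemma~\ref{lem:B} without damping, once with the rows as blocks and once with the columns. Keeping only the entries in $I$ gives
\[
B(\G,\G')\ge\frac12\sum_{(i,j)\in I}\Big(\frac{G_{ij}'^2}{\|\G'(i,:)\|}+\frac{G_{ij}'^2}{\|\G'(:,j)\|}\Big)\ge\sum_{(i,j)\in I}\frac{G_{ij}'^2}{\big(\|\G'(i,:)\|\,\|\G'(:,j)\|\big)^{1/2}} .
\]
We have $\|\G'(i,:)\|\le\sqrt{p_i}\,\dual{\G'}$ and $\|\G'(:,j)\|\le\sqrt{q_j}\,\dual{\G'}$. So the last denominator is at most $2\sqrt\chi\rho\,d_{ij}^{1/4}$. Inequality \eqref{eq:mass} does not involve the direction, and it yields
\[
B(\G,\G')\ge\frac{\Delta^{-3/4}}{2\sqrt\chi\,\rho}\sum_{(i,j)\in I}\frac{G_{ij}'^2}{d_{ij}}\ge\frac{\rho\,\Delta^{-3/4}}{8\sqrt\chi}=\frac\rho4\sqrt{S/K}.\qedhere
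\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:recovery} and Proposition~\ref{prop:compare}}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Multiplying $\A$ and $\bm y$ by a positive constant, and the $d_i$ and $S$ by its square, leaves the iterates unchanged. So we may assume $d_{\min}=1$, and then $\dual\cdot\le\|\cdot\|\le\|\cdot\|_D$. Put $b=\|\A\|$ and $\delta=c/\sqrt K$. Below, $C$ denotes absolute constants that do not depend on $c$, and $c$ is taken sufficiently small.

Let $A=\A\J$. If $v$ is $D$-orthogonal to the kernel of $\J$, then $\|v\|_D=\|\J v\|_d$. Hence, by \eqref{eq:wrip}, the nonzero singular values of $AD^{-1/2}$ lie in $[1,\sqrt\chi]$. Since $\|\J\|\le\sqrt2$, we also have $\|\Z\|_F\le\sqrt2\|\A\Z\|$ on $\T_{\X}$. In particular, $b\ge1/\sqrt2$.

Write $e_t=\|\X_t-\X\|_F$ and $\bm s_t=\A(\X_t-\X)$, so that $\rho_t=\|\bm s_t\|$. Choose the bases $\U_t,\V_t$ as in Lemma~\ref{lem:geom}(b).

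\emph{Estimates at one iterate.} Suppose that $be_t/\sigma\le10\delta$. By Lemma~\ref{lem:geom}(a), some $\Z\in\T_{\X}$ satisfies
\[
\|\X_t-\X-\Z\|_F\le C\delta e_t,\qquad \|\bm s_t-\A\Z\|\le10\delta e_t .
\]
Thus $e_t\le\sqrt2\rho_t+C\delta e_t$, which gives $e_t\le2\rho_t$. It follows that $\bm s_t$ is within $20\delta\rho_t$ of the range of $A$, so $(1-20\delta)\rho_t\le\dual{A^*\bm s_t}\le\sqrt\chi\rho_t$. Since $g_t=\J_t^*\A^*\bm s_t$, Lemma~\ref{lem:geom}(b) now gives
\begin{equation}\label{eq:one}
e_t\le2\rho_t,\qquad\|g_t-A^*\bm s_t\|\le20\delta\rho_t,\qquad0.9\rho_t\le\dual{g_t}\le1.5\sqrt\chi\rho_t .
\end{equation}
By \eqref{eq:zS}, the energy $E_t=4\chi\rho_t-\psi(g_t)/(2\sqrt S)$ then lies in $[3\chi\rho_t,4\chi\rho_t]$.

\emph{Estimates for one step.} We show by induction that
\begin{equation}\label{eq:ind}
be_t/\sigma\le10\delta,\qquad b\rho_t/\sigma\le2\delta .
\end{equation}
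The hypothesis on $\X_0$ gives $be_0/\sigma\le\sqrt2\delta$ and $b\rho_0/\sigma\le\delta$. Assume \eqref{eq:ind} at time $t$. If $\rho_t=0$, then $\X_t=\X$ and there is nothing more to prove.

Otherwise put $a=\rho_t/(4\chi)$ and $v=aS^{-1/2}z(g_t)$. Then $\|v\|\le\|v\|_D\le a$ and $\X_{t+1}=\mathcal H_r(\X_t-\J_tv)$, where $\|\J_tv\|_F\le\sqrt2a\le\sigma/4$. By Lemma~\ref{lem:geom}(b) and (c),
\[
\|\X_{t+1}-\X_t+\J v\|_F\le\frac{2e_ta+4a^2}\sigma\le\frac{5\rho_ta}\sigma .
\]
So $e_{t+1}\le3\rho_t$. This gives the first part of \eqref{eq:ind} at time $t+1$, and hence \eqref{eq:one} at that time. Applying $\A$ to the last display gives
\[
\bm s_{t+1}=\bm s_t-Av+\bm\xi,\qquad\|\bm\xi\|\le10\delta a .
\]
Since $\|Av\|\le\sqrt\chi a\le\rho_t/4$, we have $\rho_{t+1}\le1.3\rho_t$. With \eqref{eq:one}, we obtain
\[
\dual{g_{t+1}-g_t}\le\chi a+10\delta\sqrt\chi a+C\delta\rho_t\le0.3\rho_t,\qquad\dual{g_{t+1}}\le2\sqrt\chi\rho_t .
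\]
Thus $g_t$ and $g_{t+1}$ satisfy \eqref{eq:hyp} with $\rho=\rho_t$.

\emph{Decay of the energy.} Using \eqref{eq:one} again,
\[
\rho_t(\rho_{t+1}-\rho_t)\le\frac{\rho_{t+1}^2-\rho_t^2}2=\frac12\ip{\bm s_t+\bm s_{t+1}}{-Av+\bm\xi}\le-\frac12\ip{g_t+g_{t+1}}v+C\delta a\rho_t .
\]
Divide by $a$, and apply \eqref{eq:identity} and \eqref{eq:key}. For small $c$, this gives
\[
E_{t+1}\le E_t-\frac{\rho_t}{8\sqrt K}+\frac{Cc\,\rho_t}{\sqrt K}\le E_t-\frac{\rho_t}{16\sqrt K}\le\Big(1-\frac1{64\chi\sqrt K}\Big)E_t .
\]
The same inequality holds at all earlier steps, so $\rho_{t+1}\le\frac43\big(1-\frac1{64\chi\sqrt K}\big)^{t+1}\rho_0$. This gives the second part of \eqref{eq:ind} at time $t+1$. Together with $e_t\le2\rho_t$, it proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Write $|\Z|^2=C_l\|\bm\Lambda^{1/2}\Z\bm\Gamma^{1/2}\|_F^2$. Expanding over the rows of $\bm P$ and $\bm Q$ gives
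\[
\|(\bm P,\bm Q)\|_D^2\le|\bm P\V^T|^2+|\U\bm Q^T|^2\le\beta\|(\bm P,\bm Q)\|_D^2 .
\]
The upper bound implies $|\Z|^2\le2\beta\|\Z\|_d^2$ on $\T_{\X}$. Next, replacing $(\bm P,\bm Q)$ by $(\bm P-\U\bm C,\bm Q+\V\bm C^T)$ does not change $\Z=\J(\bm P,\bm Q)$. So we can arrange that $\U^T\bm\Lambda\bm P=\bm0$. The two components of $\Z$ are then orthogonal for $|\cdot|$, and hence $|\Z|^2\ge\|\Z\|_d^2$. Combining the two bounds with the hypothesis gives \eqref{eq:wrip}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

This section shows that the square root cannot be improved, and identifies the features of the algorithm on which it depends.

\subsection{Arbitrary Memoryless Methods}

For $\Delta\ge10$, let $\mathcal Q_\Delta$ be the class of functions
\[
f(x)=\tfrac12d_1(x^1-x_*^1)^2+\tfrac12d_2(x^2-x_*^2)^2,\qquad d_1,d_2\in[1,\Delta],\quad x_*\in\R^2 .
\]
A \emph{memoryless method} is any map $x^+=\Phi(x,f(x),\nabla f(x))$. It may depend on $\Delta$ and need not be continuous. It has \emph{overshoot at most $C$} if $\rho(x^+)\le C\rho(x)$ for all $f\in\mathcal Q_\Delta$ and all $x$. Any guarantee $\rho_t\le C\theta^t\rho_0$ with $\theta\le1$, valid from every starting point, implies this property.

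\begin{theorem}\label{thm:lower}
Let $\Phi$ be a memoryless method with overshoot at most $C$.
\begin{enumerate}
\item[(a)] For some $f\in\mathcal Q_\Delta$ and some $x_0\ne x_*$, we have $\rho_t\ge\rho_0/2$ for all $t\le\sqrt\Delta/(14(C+1))$.
\item[(b)] If $\Phi$ does not use $f(x)$, then for some $f\in\mathcal Q_\Delta$ we have $\rho(x^+)\ge(1-(C+1)/\Delta)\rho(x)$ at every $x$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}(i), sign descent with step $\rho_t/(4\sqrt{2\Delta})$ has overshoot at most $8/7$, and it halves $\rho$ in $O(\sqrt\Delta)$ steps on $\mathcal Q_\Delta$. So the optimal order is exactly $\sqrt\Delta$.

\begin{proof}
(a) Take $d_1=d_2=10$, $x_*=0$ and $x_0=(1,1)$. Let $x\in[\frac12,\frac32]^2$, $g=\nabla f(x)$ and $\rho=\rho(x)$. Then $\rho^2=\|g\|^2/10\le45$ and $|g^1|\le3|g^2|$. Put
\[
\tilde d_1=\Delta,\qquad\tilde d_2=\frac{|g^2|^2}{\rho^2-|g^1|^2/\Delta},\qquad\tilde x_*^i=x^i-g^i/\tilde d_i .
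\]
The denominator of $\tilde d_2$ lies between $|g^2|^2/10$ and $|g^2|^2$, so $\tilde d_2\in[1,10]$. These data define a function $\tilde f\in\mathcal Q_\Delta$ with the same value and gradient at $x$ as $f$. The method takes the same step on both functions. The overshoot bound for $\tilde f$ gives
\[
\sqrt\Delta\,|(x^+-x)^1|\le\tilde\rho(x^+)+\tilde\rho(x)\le(C+1)\rho\le7(C+1).
\]
By symmetry, the same bound holds for the second coordinate. Hence $x_t\in[\frac12,\frac32]^2$ for $t\le\sqrt\Delta/(14(C+1))$. On this square, $\rho\ge\rho_0/2$.

(b) Take $d_1=d_2=1$, so that $\|g\|=\rho(x)$. Compare $f$ with the function $\tilde f$ that has $\tilde d_1=\tilde d_2=\Delta$ and the same gradient at $x$. Then $\tilde\rho(x)=\rho(x)/\sqrt\Delta$, so $\sqrt\Delta\,\|x^+-x\|\le(C+1)\rho(x)/\sqrt\Delta$. The claim follows from the triangle inequality.
\end{proof}

\subsection{The Effect of Coupling}

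The linear dependence on $\chi$ in Theorem~\ref{thm:main}(i) cannot be improved by tuning the step.

\begin{proposition}\label{prop:chi}
Let $\chi\ge3$, $\Delta\ge1$ and $D=\diag(\Delta,1)$. There is a $(D,\chi,0)$-regular quadratic on $\R^2$ with the following property. Suppose that sign descent with $\alpha_t=\eta\rho_t$ converges to the minimizer from every starting point, with $\rho_t\le C\rho_0$ for all $t$. Then, from some starting point with $\rho_0>0$, we have $\rho_t\ge\rho_0/3$ for all $t\le\chi\sqrt\Delta/(26C)$.
\end{proposition}

\begin{proof}
Let $f(x)=\frac12x^THx$, where
\[
H=\frac12D^{1/2}\begin{bmatrix}\chi+1&\chi-1\\\chi-1&\chi+1\end{bmatrix}D^{1/2}.
\]
Then $D\preceq H\preceq\chi D$. Let $s=(1,1)^T$ and $u=(-1,1)^T$. Both entries of $Hs$ exceed $\chi\sqrt\Delta/3$, and $u^TH^{-1}u\ge1/2$.

For $0\le\lambda\le\chi\sqrt\Delta/6$, the gradients at the two points $\lambda H^{-1}u\pm s/2$ have signs $\pm s$. Since $u^Ts=0$, both points have
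\[
\rho^2=\lambda^2u^TH^{-1}u+\tfrac14s^THs .
\]
As $\lambda$ varies, $\rho$ takes every value from $\frac12\sqrt{s^THs}$ up to at least $\chi\sqrt\Delta/9$. If $1/\eta$ is one of these values, the two points form a cycle. If $1/\eta<\frac12\sqrt{s^THs}$, the iteration started at $s$ diverges. Convergence therefore requires $\eta<9/(\chi\sqrt\Delta)$.

Now start at $x_0=D^{-1/2}u$, where $\rho_0=\sqrt2$. The second coordinate starts at $1$ and moves by at most $9\sqrt2C/(\chi\sqrt\Delta)$ per step. So it stays above $1/2$ for $t\le\chi\sqrt\Delta/(26C)$. For these $t$, we have $\rho_t\ge\|x_t\|_D\ge1/2\ge\rho_0/3$.
\end{proof}

\subsection{Exact Line Search and the Full Shampoo Preconditioner}

Two natural refinements destroy the acceleration. Consider \eqref{eq:model} with $n_1=n_2=r=2$ and $\|\A\Z\|=\|\bm\Lambda^{1/2}\Z\|_F$, where $\bm\Lambda=\diag(\Delta,1)$ and $\Delta>1$. The tangent projections and $\mathcal H_r$ are then identities. Condition \eqref{eq:wrip} holds with weights $(\Delta,1,\Delta,\Delta)$ and $\chi=2$. So NRGD with $k=4$ locally needs $O(\sqrt\Delta\log(1/\tau))$ iterations.

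\begin{proposition}\label{prop:fail}
For each of the following methods, there are starting points $\X_0\ne\X$ arbitrarily close to $\X$ such that $\rho_t\ge\big(\frac{\Delta-1}{\Delta+1}\big)^t\rho_0$ for all $t$.
\begin{enumerate}
\item[(a)] Exact line search along the direction of NRGD, or along the direction of PRGD with any $\epsilon_t\ge0$.
\item[(b)] The step $\eta\rho_t$ along $(\epsilon_t\bm I+\G_t\G_t^T)^{-1/4}\G_t(\epsilon_t\bm I+\G_t^T\G_t)^{-1/4}$ with $\epsilon_t=\nu\rho_t^2$, for any $\eta>0$ and $\nu\ge0$. For $\nu=0$ we use pseudoinverses, which gives the Muon direction.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\ell_*=2/(\Delta+1)$ and $\theta=(\Delta-1)/(\Delta+1)$. A gradient step of length $\ell_*$ multiplies the two rows of $\G_t$ by $-\theta$ and $\theta$.

(a) Let $\G_t$ be diagonal with entries of equal modulus. All weights are then equal, so both directions are positive multiples of $\G_t$. Exact line search takes the gradient step of length $\ell_*$. Hence $\G_{t+1}$ has the same form, and $\rho_{t+1}=\theta\rho_t$.

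(b) Let the second column of $\G_t$ be zero. The update is then a gradient step of length $\ell=\eta\rho_t/(\nu\rho_t^2+\|\G_t\|_F^2)^{1/2}$, and the second column stays zero. The length $\ell$ is a continuous function of the ratio $|G_{11}|:|G_{21}|$. If $\ell\ge\ell_*$ when $G_{21}=0$, or $\ell\le\ell_*$ when $G_{11}=0$, start at such a point. Each step then multiplies $\rho$ by at least $\theta$. Otherwise, by continuity, $\ell=\ell_*$ at some intermediate ratio. The step preserves this ratio and multiplies $\rho$ by $\theta$.

Both constructions are invariant under scaling of $\X_0-\X$.
\end{proof}

Thus the restriction to diagonal weights, made in \cite{BCZ} to save time and storage, can also improve the order of the iteration count.

\section{Conclusion and Future Direction}\label{sec:conclusion}

A preconditioner built from the block norms of one gradient, combined with a step proportional to the residual norm, reduces the cost of unknown block scaling from $K$ to $\sqrt K$. No memoryless method with bounded overshoot achieves a smaller exponent. The result is global for least squares and for the nonconvex functions of Definition~\ref{def:reg}. For low-rank matrix recovery, it gives a metric computed from the current gradient with a provable polynomial gain over the restricted condition number.

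Several questions remain. Our results do not cover the geometric-mean weights \eqref{eq:bcz} themselves, for which we have no analogue of Lemma~\ref{lem:B}. Theorem~\ref{thm:recovery} is local, with a radius that shrinks polynomially with the conditioning, and we have not supplied an initialization that reaches it. We do not know whether the Hessian condition \eqref{eq:A3} can be dropped, or whether the exponent $3/4$ in Theorem~\ref{thm:two} is sharp. Finally, it is natural to ask whether adding momentum takes a second square root.

\end{document}
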